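\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\E{\mathbf E}
\newcommand\Prob{\mathbf P}
\newcommand\tot[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The largest equilibrium gain in nonantagonistic\\
noisy duels with equal effectiveness functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the nonzero-sum noisy duel of discrete type between equally
effective players and ask by how much an equilibrium value can exceed the
maxmin value. Let $A_j$, $B_j$ be the players' profits and losses, and let
$\sigma=(B_1B_2-A_1A_2)/((A_1+B_1)(A_2+B_2))$.
We prove that for every $\sigma>0$ the largest total normalized gain in the
duel with $n$ actions on each side has a positive limit as $n\to\infty$.
For small $\sigma$ this limit equals $\exp(-(\pi+2)/\sqrt{8\sigma})$ up to a
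power of $\sigma$, and up to a bounded factor if $A_1/B_1=A_2/B_2$.
All mixed $\varepsilon$-equilibrium situations are taken into account.
We also find the asymptotics of the gain, as $\sigma\to0$, before it levels off.
\end{abstract}

\section{Introduction}

In a noisy duel of discrete type each of two players has finitely many units
of a resource and spends them one at a time. A later action is more likely to
succeed, every action is noticed at once, and the first success ends the game.
The antagonistic duel with arbitrary resources was solved by Blackwell and
Girshick~\cite{bg} for equal effectiveness functions and by Fox and
Kimeldorf~\cite{fk} in general.

Positselskaya~\cite{pos} considered the duel in which the $j$-th player gains
$A_j$ by his own success, loses $B_j$ by his opponent's, and receives $0$ in a
draw. She proved that the Fox--Kimeldorf strategies still form
$\varepsilon$-equilibrium situations and yield the maxmin value. She also showed
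that the resulting plays are Pareto-optimal if $A_1A_2\ge B_1B_2$, and are not
if the losses dominate the profits. Her paper does not ask how much of the
possible improvement can be obtained in equilibrium.
Existence of $\varepsilon$-equilibria in general games of timing of two players
was proved in~\cite{lsv}. Cooperative equilibria of a discounted duel with
constant effectiveness and unlimited resources were found in~\cite{keh}; they
rely on the infinite horizon.

In this paper we estimate the largest equilibrium gain $G_{mn}$ over the maxmin
value for players with resources $m$, $n$ and the same effectiveness function.
With $\sigma>0$ as in the abstract, the gain does not vanish as the resources
grow, and
$$
\log\lim_{n\to\infty}G_{nn}=-\frac{\pi+2}{\sqrt{8\sigma}}
+O\Bigl(\log\frac1\sigma\Bigr)\qquad(\sigma\to0)
$$
(Theorem~\ref{t.3}). The constant arises as follows. A gain expected later lets
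the players act earlier, and so less harmfully, than in the antagonistic duel.
In the variable $\log n$ the quantity $y=2nG_{nn}$ grows at the rate
$y^2+\sigma/2$ if they act simultaneously and at the rate $2y^2$ if they take
turns. With the better of these rates $y$ first follows a tangent, then a
hyperbola (Theorem~\ref{t.4}), and blows up at
$\log n=(\pi+2)/\sqrt{8\sigma}$. Further resources can be spent almost
harmlessly. The main work is to show that randomization, delay and passage
through unequal resources do not improve this exponent.

Several general ideas are borrowed. That a choice between equilibria at the end
of a finite game supports earlier cooperation is known from~\cite{bk}.
Cooperation by small irreversible concessions is studied in~\cite{lt,cj,ps},
and stepwise disarmament in~\cite{dc}. The recursive treatment of sets of
equilibrium payoffs goes back to~\cite{aps}.

\section{Preliminaries from game theory}

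A pair of mixed strategies is an {\it $\varepsilon$-equilibrium situation\/} if
neither player can raise his mean payoff by more than $\varepsilon$ by changing
his strategy. As in~\cite{pos}, an {\it equilibrium value\/} is a limit of payoff
vectors of $\varepsilon$-equilibrium situations with $\varepsilon\to0$. The
equilibrium values form a closed set. A player {\it secures\/} a number $v$ if
for every $\varepsilon>0$ he has a strategy giving him at least $v-\varepsilon$
against every strategy of the opponent.

Inequalities between vectors are coordinatewise. We write
$$
\tot x=x_1+x_2,\quad e_1=(1,0),\quad e_2=(0,1),\quad
\bar e=(\tfrac12,\tfrac12),\quad f=(1,-1).
$$
The mean of $\xi$ multiplied by the indicator of an event $\mathcal H$ is
$\E[\xi;\mathcal H]$. The letter $C$ denotes positive absolute constants, not
always the same, and the constants in $O(\cdot)$ are absolute.

\section{Posing the problem}

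An action of either player at the moment $t\in[0,1]$ succeeds with probability
$P(t)$, where $P$ is continuous and strictly increasing, $P(0)=0$, $P(1)=1$.
After a change of time $P(t)=t$. {\it This is assumed throughout the paper.}

A {\it position\/} $(m,n,s)$ consists of the current resources and the current
moment; initially $s=0$. If $m,n\ge1$, the players independently plan moments in
$[s,1]$. Let $t$ be the smaller one and $J\subset\{1,2\}$ the set of players who
planned it. These players act, spending one unit each, and if nobody succeeds
the game continues from the moment $t$. Thus, as in~\cite{pos}, consecutive
action moments may coincide. The pair $(J,t)$ is a {\it step}. It is
{\it single\/} if $|J|=1$ and is a {\it volley\/} otherwise. Steps are observed,
and strategies may depend measurably on all previous steps. A player wins if he
alone succeeds or if he alone has some resource left. Simultaneous success, or
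simultaneous exhaustion without success, is a draw.

Let $A_j,B_j\ge0$ and $A_j+B_j>0$. Add $B_j$ to the $j$-th player's payoff and
divide by $A_j+B_j$. A victory is then worth $1$, a defeat $0$, and a draw
$b_j=B_j/(A_j+B_j)$. Set
$$
b=(b_1,b_2),\qquad
\sigma=b_1+b_2-1=\frac{B_1B_2-A_1A_2}{(A_1+B_1)(A_2+B_2)}.
$$
For the current resources we always write $N=m+n$, $\mu=m/N$, $\nu=n/N$. The
maxmin value found in~\cite{pos} is $(\mu,\nu)$. So the {\it gain\/} of a payoff
vector $u$ is $S(u)=\tot u-1$, which is $\sigma$ times the probability of a draw.
We study
$$
G_{mn}=\max\{S(u):\ u\text{ is an equilibrium value for the resources }m,n\}.
$$
If $\sigma\le0$, then $G_{mn}=0$. From now on $\sigma>0$, so that
$0\le S\le\sigma$.

A {\it play\/} is a sequence of steps continued, as if all actions failed, until
some resource is exhausted. The payoff $u$ of a play with the first step $(J,t)$
and the payoff $u'$ of its remainder are related by
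\begin{equation}\label{step}
u=\begin{cases}
te_j+(1-t)u',&J=\{j\},\\
t(1-t)(e_1+e_2)+t^2b+(1-t)^2u',&J=\{1,2\}.
\end{cases}
\end{equation}
The terminal payoffs are $e_1$, $e_2$ and $b$. Primes will refer to the next
position.

Call $x=Nu-(m,n)$ the {\it excess}; then $\tot x=NS(u)$. The {\it lead\/} of a
step at a moment $t\le1/N$ is $z=N(1-Nt)/(N-1)\in[0,2]$. Since
$N(1-t)=(N-1)(1+z/N)$, formula~\eqref{step} gives
\begin{align}
x&=(1+z/N)x'-\nu zf&&\text{if }J=\{1\},\label{x1}\\
x&=(1+z/N)x'+\mu zf&&\text{if }J=\{2\}.\label{x2}
\end{align}
For a volley with $N\ge3$ it gives
\begin{equation}\label{x3}
x=\kappa x'+(\mu-\nu)zf+O(1/N),\qquad \tot x=\kappa\tot{x'}+\sigma Nt^2,
\end{equation}
where $\kappa=N(1-t)^2/(N-2)$ and $0\le\kappa-1-2z/N\le C/N^2$.

Finally, set
$$
a=\sqrt{\sigma/2},\qquad \Psi(y)=\max\{y^2+a^2,\,2y^2\},\qquad
\Theta(y)=\int_0^y\frac{dv}{\Psi(v)},\qquad
\Lambda=\frac{\pi+2}{\sqrt{8\sigma}}.
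$$
Then
\begin{equation}\label{theta}
\Theta(y)=\frac1a\arctan\frac ya\quad(y\le a),\qquad
\Theta(y)=\Lambda-\frac1{2y}\quad(y\ge a).
\end{equation}

\section{Equilibrium plays}

\begin{lemma}[\cite{fk}; \cite{pos}, Lemma 2]\label{l.1}
Starting from a position with $s<1/N$, let a player always plan his action
uniformly in $[1/N,1/N+\delta]$, where $N$ is the current total resource.
As $\delta\to0$, he obtains at least his coordinate of $(\mu,\nu)$ minus $o(1)$,
and the opponent obtains at most the other coordinate plus $o(1)$, uniformly in
the opponent's strategy.
\end{lemma}

In our case this follows by induction from \eqref{step}, since volleys have
probability zero.

Call a play {\it admissible\/} if at each of its steps $t\le1/N$ and $x\ge0$, and
at each volley $x\ge(\mu z,\nu z)$. Here $x$ is the excess of the part of the
play beginning with that step.

\begin{lemma}\label{l.2}
The payoff of an admissible play is an equilibrium value.
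\end{lemma}

\begin{proof}
Let $t_1,\dots,t_l$ be the moments of the play and let $\delta$ be small. If the
$i$-th step is a volley, both players plan $t_i+i\delta$. If it is single, the
acting player plans uniformly in $[t_i+(i-1)\delta,t_i+i\delta]$ and the other
one uniformly in $[1/N+l\delta,1/N+(l+1)\delta]$. After a step with a wrong set
$J$ or a wrong moment both use Lemma~\ref{l.1}. The payoff of this situation
tends to that of the play as $\delta\to0$.

Whatever Player~I plans, almost surely one of four things happens:
the prescribed step is made; he acts alone at a moment at most $1/N+o(1)$;
Player~II acts alone at a moment at least $1/N$; or Player~II acts alone in a
prescribed volley. By Lemma~\ref{l.1} and~\eqref{step}, the excess of Player~I is
at most $o(1)$ in the second and third cases and at most $\mu z+o(1)$ in the
fourth. By admissibility and backward induction he gains at most $o(1)$ by
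deviating. The same holds for Player~II.
\end{proof}

Set $n_0=1$ if $b_1=b_2$, and $n_0=\lceil\sigma^{-4}\rceil$ otherwise.

\begin{theorem}\label{t.1}
There are absolute constants $C$, $\sigma_0>0$ such that for
$0<\sigma\le\sigma_0$ and $m\ge n$:

{\rm(1)} if $0<y\le1$ and $n\ge Cn_0e^{\Theta(y)}$, then $NG_{mn}\ge y$;

{\rm(2)} if $n\ge Cn_0e^{\Lambda}$, then $NG_{mn}\ge ne^{-\Lambda}/(Cn_0)$.

\noindent These gains are provided by admissible plays.
\end{theorem}

\begin{proof}
We build the play from its end by prefixing steps. A single step with lead zero
does not change the excess. Let $\tau_k(z)$ be the moment with lead $z$ for the
resources $(k,k)$, so that $2k\tau_k(z)=1-z(1-\frac1{2k})$. For $0\le z\le1$
this expression is at most $1$ and does not increase with $k$. Hence
\begin{equation}\label{mono}
1/\tau_{k+h}(z)\ge1/\tau_k(z)+2h .
\end{equation}

For a volley, \eqref{step} reads
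\begin{equation}\label{vol}
u-\bar e=t^2\bigl(\sigma\bar e+\tfrac12(b_1-b_2)f\bigr)+(1-t)^2(u'-\bar e).
\end{equation}
An {\it exchange\/} leads from $(k,k)$ to $(k-1,k-1)$: Player~I acts alone at
$t\le1/(2k)$, with lead $z$, and then Player~II acts alone at
$t'\in[t,1/(2k-1)]$. If $u'$ is the payoff after both steps, then
\begin{equation}\label{exch}
u-\bar e=\tfrac12\bigl(t-(1-t)t'\bigr)f+(1-t)(1-t')(u'-\bar e).
\end{equation}
By \eqref{x1} and \eqref{x2}, both steps satisfy the admissibility conditions if
$x'\ge0$ and $x\ge(0,z/2)$. Call the exchange {\it fair\/} if $1/t'=1/t-1$. A
fair exchange multiplies the excess by
\begin{equation}\label{fair}
k(1-2t)/(k-1)\ge1+z/k .
\end{equation}

Let $\mathcal A(k,y)$ mean that there is an admissible play from $(k,k)$ with
$x\ge y\bar e$ and first lead at most $(1-\sqrt\sigma)y$. Let $\mathcal B(k,y)$
mean that there is one with $x\ge(0,y)$ and first lead at most
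$\min\{2y,1/2\}$.

\smallskip
1. {\it The last volley.} If $b_1=b_2$, the volley at $1/2$ gives
$\mathcal A(1,\sigma)$. Otherwise take $l=\lceil3/\sigma\rceil$ and an integer
$i$ with $1-b_2+\sigma/3\le i/l\le b_1-\sigma/3$. From the resources
$(l-i+1,i+1)$ make a volley and then single steps, all with lead zero.
By~\eqref{step},
$$
x=\frac1{l+2}\Bigl(b_1-\frac il,\ b_2-1+\frac il\Bigr)\ge\frac{\sigma^2}9\,\bar e .
$$
Prefixing single steps with lead zero, we get $\mathcal A(n_0,\sigma^2/9)$.

\smallskip
2. {\it Volleys.} Let $h=1$ if $b_1=b_2$, and $h=\lceil\sigma^{-1/2}\rceil$
otherwise. We show that for $k\ge n_0$ and $\sigma^2/9\le y\le a$
\begin{equation}\label{phase1}
\mathcal A(k,y)\implies
\mathcal A\Bigl(k+h,\ y+(1-C\sqrt\sigma)\Psi(y)\frac h{k+h}\Bigr).
\end{equation}
Put $z=(1-\sqrt\sigma)y$ and $t=\tau_{k+h}(z)$. If $b_1=b_2$, prefix a volley at
$t$. By~\eqref{vol},
$2x_j\ge y+(yz+(1-z)^2\sigma/2)/(k+1)$, which proves~\eqref{phase1}.

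In the other case we may assume $b_1>b_2$. Prefix $h-1$ volleys at the moment
$t$, followed by an exchange at $t$, $t'$, where
$$
(1-t)t'=t+(b_1-b_2)t^2\sum_{i=1}^{h-1}(1-t)^{-2i}.
$$
Since $ht$ is small, $t\le t'\le t+\frac32ht^2$. So~\eqref{mono} gives
$1/t'\ge1/t-3h/2\ge1/\tau_k(z)+1$. Thus the moments are in the right order and
all leads are nonnegative. By the choice of $t'$ the multiples of $f$ in
\eqref{vol} and \eqref{exch} cancel, and the new excess is at least
$$
\Bigl(\frac{k+h}k(1-t)^{2h-1}(1-t')\,y
+2(k+h)\sigma t^2\sum_{i=0}^{h-2}(1-t)^{2i}\Bigr)\bar e .
$$
The coefficient of $y$ is at least
$\frac{k+h}k(1-2ht-2ht^2)\ge1+\frac hk(z-\frac1k)$. The second term is
$(1-O(\sqrt\sigma))\sigma h/(2(k+h))$. As $h/k=O(\sigma^{3/2}y)$, this is the
growth claimed in~\eqref{phase1}. At the intermediate positions with equal
resources $x_j\ge y/2-Ch/k$, and the lead is at most $z+Ch/k$. Since
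$y-z=\sqrt\sigma\,y$, the play is admissible.

\smallskip
3. {\it Exchanges.} If $y\le1/4$, then $\mathcal A(k,y)$ implies
$\mathcal B(k+1,y)$. Indeed, prefix an action of Player~II at $(1-y)/(2k+1)$.
By~\eqref{x2} the excess becomes at least $(y,0)$. Then prefix an action of
Player~I at the earlier moment $\tau_{k+1}(2y)$ and use~\eqref{x1}.

Next, for $z=\min\{2y,1/2\}$, a fair exchange beginning at $\tau_{k+1}(z)$ shows
by \eqref{mono} and \eqref{fair} that
\begin{equation}\label{phase2}
\mathcal B(k,y)\implies\mathcal B\bigl(k+1,\ y+yz/(k+1)\bigr).
\end{equation}

\smallskip
4. {\it Counting the resources.} Apply \eqref{phase1} until $y>a$, pass to
$\mathcal B$, and apply \eqref{phase2} until $y\ge1$. An application
of~\eqref{phase1} increases $y$ by at most $\sigma$, and $(\log\Psi)'\le2/a$. So
it increases $\Theta(y)$ by at least $(1-C\sqrt\sigma)h/(k+h)$. While $y\le1/4$,
an application of~\eqref{phase2} increases $\Theta(y)$ by $1/(k+1+2y)$. From
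$1/4$ to $1$ the parameter $y$ grows like $\sqrt k$. Since
$\sqrt\sigma\,\Theta\le C$, summation gives $\log(k/n_0)\le\Theta(y)+C$ at every
stage. Each stage at most doubles $k$. Hence any prescribed $y\in(0,1]$ is
reached or passed with $k\le Cn_0e^{\Theta(y)}$.

\smallskip
5. {\it Arbitrary resources.} The play just obtained has first lead $z_0\le1/2$,
first moment $t_0\ge1/(4k)$, and $x_2\ge z_0/2$. Take an integer
$l\ge1/t_0-k$. For $i=k+1,\dots,l$ prefix a fair exchange from $(i,i)$ beginning
at $1/(l+i)$. By~\eqref{fair} the excess does not decrease, and in total it is
multiplied by
$$
\frac lk\cdot\frac{(l+k-1)(l+k)}{(2l-1)2l}\ge\frac l{4k}.
$$
The leads $\frac{2i}{2i-1}\cdot\frac{l-i}{l+i}$ decrease with $i$ and vanish at
$i=l$. So we can then prefix single steps with lead zero up to any resources
$m,n\ge l$.

For $l=\lceil1/t_0\rceil-k\le3k$ we have $(k+1)/(l+k+1)\ge kt_0$. Hence these
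leads are at most $z_0$, and the play is admissible. This proves~(1). If $y=1$,
then $x_2\ge1$, and the play is admissible for every $l\ge3k$. Taking $l=n$
proves~(2).
\end{proof}

\section{Necessary conditions of equilibrium}

An equilibrium may lead to positions with $s>1/N$, so we need to know what the
players secure there. Set $V_{00}=b_1$, and $V_{m0}=1$, $V_{0n}=0$ for $m,n\ge1$.
For $m,n\ge1$ define the following functions of $t$:
\begin{gather*}
L_{mn}=t+(1-t)V_{m-1,n},\qquad F_{mn}=(1-t)V_{m,n-1},\qquad
\Delta_{mn}=L_{mn}-F_{mn},\\
M_{mn}=t(1-t)+b_1t^2+(1-t)^2V_{m-1,n-1}.
\end{gather*}
Let $V_{mn}=\mu$ for $t\le1/N$, and let $V_{mn}$ be the median of $L_{mn}$,
$M_{mn}$, $F_{mn}$ for $t\ge1/N$. It is continuous, because $L_{mn}=F_{mn}=\mu$
at $t=1/N$. We also put
\begin{equation}\label{rho}
\rho_k(t)=t^2\sum_{i=0}^{k-1}(1-t)^{2i}
=t\,\frac{1-(1-t)^{2k}}{2-t}\ge\frac t4\min\{1,kt\}.
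\end{equation}
This function is nondecreasing in $t$ and $k$.

\begin{lemma}\label{l.3}
Let $k=\min\{m,n\}\ge1$, $V=V_{mn}(t)$, $\Delta=\Delta_{mn}(t)$.

{\rm(1)} In the position $(m,n,t)$ Player~I secures $V$ and Player~II secures
$1-V$.

{\rm(2)} If $t\le2/3$, then $\min\{V,1-V\}\ge1/(3N)$. If $t\ge2/3$, then
$\Delta\ge1/3$.

{\rm(3)} If $t\ge1/N$, then $1-V\le nt$.

{\rm(4)} If $t\ge2/N$, then $\Delta\ge\frac12\rho_k(t)$ and
$\min\{V,1-V\}\ge\frac{1-t}{2t}\rho_k(t)$.
\end{lemma}

\begin{proof}
We first show by induction on $N$ that $F\le V\le L$ for $t\ge1/N$, and that
\begin{equation}\label{late}
V=M,\quad\Delta\ge t^2\qquad\text{for }t\ge1/(N-1).
\end{equation}
For $1/N\le t\le1/(N-1)$ we have
\begin{equation}\label{strip}
F=\frac{(1-t)m}{N-1},\qquad 1-L=\frac{(1-t)n}{N-1},\qquad
\Delta=\frac{Nt-1}{N-1}\ge0 .
\end{equation}
This settles $N=2$. For $N\ge3$ and $t\ge1/(N-1)$ use the identities
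\begin{align*}
L-M&=(1-b_1)t^2+(1-t)\bigl[V_{m-1,n}-(1-t)V_{m-1,n-1}\bigr],\\
M-F&=b_1t^2+(1-t)\bigl[t+(1-t)V_{m-1,n-1}-V_{m,n-1}\bigr].
\end{align*}
The first bracket is $0$ if $m=1$, and is $V_{m-1,n}-F_{m-1,n}\ge0$ otherwise.
The second is $0$ or $L_{m,n-1}-V_{m,n-1}\ge0$. This gives~\eqref{late}.

(1) For $t<1/N$ use Lemma~\ref{l.1}. For $t\ge1/N$ use induction on $N$. If
$M\ge F$, Player~I acts at once and secures $\min\{L,M\}=V$. If $M<F$, then
$t<1$, and he plans uniformly in a short interval after $t$. By continuity he
secures $\min\{L,F\}=V$. The function $1-V$ obeys the symmetric recursion with
the draw worth $1-b_1\le b_2$, so the same argument applies to Player~II.

(2) follows from \eqref{late} and \eqref{strip}, since $M$ and $1-M$ are at
least $t(1-t)$.

(3) We have $1-V\le1-F$. In the range of~\eqref{strip} this equals
$(n-1+mt)/(N-1)\le nt$. For larger $t$ it is at most $t+1-V_{m,n-1}$, and we use
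induction on $n$.

(4) If $m,n\ge2$ and $t\ge1/(N-2)$, then~\eqref{late} for $(m-1,n)$ and $(m,n-1)$
gives $t-\Delta_{mn}=(1-t)^2(t-\Delta_{m-1,n-1})$. Hence
$\Delta_{mn}\ge t^2+(1-t)^2\Delta_{m-1,n-1}$. For $t\ge2/N$, \eqref{late} applies
to all pairs $(m-i,n-i)$ with $i<j=\lceil k/2\rceil$. Iteration gives
$\Delta\ge\rho_j(t)$ and $\min\{V,1-V\}\ge\frac{1-t}t\rho_j(t)$. Finally,
$\rho_j\ge\rho_k/2$.
\end{proof}

Consider a random play and condition on its past up to a position $(m,n,s)$ with
$m,n\ge1$. Let $(J,t)$ be the next step. Let $U$ be the mean payoff from this
position given $(J,t)$, let $x$ be its excess, and put $u=\E U$. Thus $U$ is given
by~\eqref{step}, with $u'$ the mean payoff from the next position.

\begin{lemma}\label{l.4}
Every equilibrium value is the mean payoff of a random play which has the
following properties for almost every past with $s<1$:

{\rm(a)} $u_1\ge V_{mn}(s)$ and $u_2\ge1-V_{mn}(s)$;

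{\rm(b)} $\E[S(U)-\Delta_{mn}(r);\,t>r]\ge0$ for almost all $r\in(s,1)$;

{\rm(c)} conditionally on $t$, almost surely on $\{t<1/N\}$,
\begin{equation}\label{ic}
\E[x_1;1\in J]\ge\mu z\,\Prob(|J|=2),\qquad
\E[x_2;2\in J]\ge\nu z\,\Prob(|J|=2).
\end{equation}
\end{lemma}

\begin{proof}
The plays form a finite disjoint union of simplices, on which the payoff is
continuous. Take a weak limit point of the distributions of plays in the
$\varepsilon$-equilibrium situations that define the given value.

Fix the sets $J$ of several first steps; the means below are restricted to the
event that these sets occur. Let $\Pi$ be the probability that all the actions of
these steps fail. Let $\widetilde U$ be the payoff of the rest of the play, and
let $\varphi$ be a continuous function of the moments of these steps with values
in $[0,1]$. After these steps Player~I, whose strategy plans a moment $\tau$,
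deviates with probability $\varphi$ in one of three ways.

(a) He secures $V_{mn}(s)$. Therefore
$\E[\Pi\varphi\,(V_{mn}(s)-\widetilde U_1)]\le\varepsilon$.

(b) He draws $r$ with a continuous density $\psi$, and plans $r$ if $s<r<\tau$.
If the opponent acts before $r$, he returns to his original strategy. Otherwise
he acts, almost surely alone, and then uses Lemma~\ref{l.3}(1). Therefore
$$
\E\Bigl[\Pi\varphi\int_s^t\psi(r)\bigl(L_{mn}(r)-\widetilde U_1\bigr)\,dr\Bigr]
\le\varepsilon .
$$
For Player~II the same holds with $1-F_{mn}(r)-\widetilde U_2$, and we add the
two inequalities.

(c) Here $\varphi$ also depends continuously on $\tau$ and vanishes for
$\tau\ge1/N$. He plans as in Lemma~\ref{l.1}. If the opponent acts before $\tau$,
he returns to his original strategy; otherwise he keeps to Lemma~\ref{l.1}. He
secures $\mu$ if the opponent planned a moment later than $\tau$, and
$(m+\mu z)/N$ if the opponent planned $\tau$. In both cases $\tau$ is the moment
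$t$ of the original play. Therefore
$$
\E\bigl[\Pi\varphi\,(m+\mu z\mathbf 1_{|J|=2}-N\widetilde U_1);\,1\in J\bigr]
\le N\varepsilon .
$$

All the integrands are continuous functions of the play, so in the limit the
inequalities hold with $\varepsilon=0$. It remains to let $\varphi$, $\psi$ run
over countable dense families and to note that $\Pi>0$ for $s<1$.
\end{proof}

\section{An upper estimate of the gain}

\begin{theorem}\label{t.2}
There are absolute constants $C$, $\sigma_0>0$ such that for
$0<\sigma\le\sigma_0$ and all $m\ge n\ge1$
$$
\Theta(NG_{mn})\le\log n+C,\qquad NG_{mn}\le C\max\{1,\,ne^{-\Lambda}\}.
$$
\end{theorem}

To prove this we enclose the equilibrium values in explicit polygons. All
definitions are given for $m\ge n$ and extended to $m<n$ by interchanging the
players. Set $d=\mu-\nu$ and
\begin{gather*}
\omega=\lambda_1=\nu(1-d\mu)=\nu^2(1+2\mu),\qquad
\lambda_2=\mu(1+d\mu)=1-\omega+d^2\mu,\\
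c=\max\{0,\,2\mu\nu-d^2\mu-\omega\},\qquad
\beta(x)=\min\{0,\,cx_1-\omega x_2\}.
\end{gather*}
We have $\omega\le1/2$, $4\mu\nu\le1$ and
$(2\mu\nu-d^2\mu-\omega)\mu-\omega\nu=-(\nu-d\mu)^2$. Hence
\begin{equation}\label{par}
c\mu\le\omega\nu,\qquad 2c\le1-2\omega .
\end{equation}
The next lemma controls randomization between single steps and volleys.

\begin{lemma}\label{l.5}
Let $z,W,\epsilon\ge0$. Let $J$ be a random nonempty subset of $\{1,2\}$, and put
$$
p_j=\Prob(j\in J),\quad p=\Prob(|J|=2),\quad q_1=\nu zp_1,\quad q_2=\mu zp_2 .
$$
Let $y$ be a vector depending on $J$ such that $\tot y\le W$, $y\ge0$ if $|J|=1$,
and $y_1\ge-\epsilon$ if $|J|=2$. Suppose $\E[y_j;j\in J]\ge q_j$ for $j=1,2$.
Then $\bar x=\E y+(q_2-q_1)f\ge0$ and
\begin{equation}\label{mix}
q_2+\E\beta(y)-\beta(\bar x)\le W(\lambda_1p_1+\lambda_2p_2-2\mu\nu p)+\epsilon p .
\end{equation}
\end{lemma}

\begin{proof}
The assumptions give $\E y\ge(q_1,q_2)$, so $\bar x\ge(q_2,q_1)$. Put
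$\hat\beta(x)=\beta(x)+\omega x_2=\min\{\omega x_2,cx_1\}$. By~\eqref{par},
$\hat\beta(\bar x)\ge c\mu zp$.

Let $r_j=Wp_j-q_j$. Since $r_j\ge\E[W-y_j;j\in J]$, we have
$$
r_2\ge\E[y_1;2\in J]\ge-\epsilon p,\qquad r_1+r_2\ge Wp+\E[y_2;J=\{1\}].
$$
Hence $\E\hat\beta(y)\le\omega(r_1+r_2-Wp)+cr_2$. The left side of~\eqref{mix}
equals $\omega q_1+(1-\omega)q_2+\E\hat\beta(y)-\hat\beta(\bar x)$. So it is at
most
$$
W\bigl(\omega p_1+(1-\omega)p_2-\omega p\bigr)
-\bigl[(1-2\omega-c)r_2+c\mu zp\bigr].
$$
If $\mu z\le W$, then $r_2\ge(W-\mu z)p\ge0$, and by~\eqref{par} the square bracket
is at least $cWp$. If $\mu z>W$, it is at least $cWp-\epsilon p$. It remains to
use $(\omega+c)p\ge2\mu\nu p-d^2\mu p_2$.
\end{proof}

Write $(n_1,n_2)=(m,n)$ and set
$$
\ell(m,n)=\log n+\mu-\tfrac12+\tfrac12\log(2\mu)\in[\log n,\ \log n+1].
$$
Its partial derivatives $\ell_j=\lambda_j/(2\mu n)$ satisfy
\begin{equation}\label{ell}
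0\le\ell_j\le\frac1{n_j},\qquad \frac{\ell_j}n\le\frac2{n_j^2},\qquad
\ell_1+\ell_2\ge\max\Bigl\{\frac2N,\frac1{2n}\Bigr\}.
\end{equation}
On the diagonal $\ell_1=\ell_2$. So after the symmetric extension $n_j\ell_j$ is
a Lipschitz function of $\mu\in(0,1)$.

We shall choose absolute constants in the following order: a large $K$, a large
$N_0$, a small $\delta$, a small $\sigma_0$. Until the end of Lemma~\ref{l.7} the
constants $C$ do not depend on them. Define $Y(\ell)$ by
$$
dY/d\ell=\Psi(Y)+K\sigma Y,\qquad Y(0)=\sigma/\delta .
$$
Let $n_*$ be the largest integer with $Y(\log n_*+1)\le\delta$; for small
$\sigma$ we have $n_*\ge2$. For $1\le\min\{m,n\}\le n_*$ put
$$
X=X_{mn}=\chi\,Y(\ell(m,n)),\qquad
\chi=\exp\Bigl(-\frac K{m+K}-\frac K{n+K}\Bigr).
$$
Then $e^{-2}\sigma/\delta\le X\le\delta$. The function
$\gamma=d\log Y/d\ell$ satisfies $\gamma\le3\delta$ and
$|d\log\gamma/d\ell|\le\gamma$. In particular
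$0\le n_j\,\partial\log X/\partial n_j\le1/4+3\delta$. So $X$ increases and
$X/(mn)$ decreases in each resource.

Set
\begin{gather*}
R(x)=\frac1{\mu n}\min\bigl\{\mu x_2,\ \ cx_1+(\mu-\omega)x_2,\ \
(1-\omega)x_1+(\mu-\omega)x_2\bigr\},\\
D(x)=\tot x-X(1+R(x)).
\end{gather*}
For $m=n$ the function $R=\min\{x_2,0,x_1\}/n$ is symmetric, as it should be. Let
$Q=Q_{mn}$ be the convex set of payoffs whose excess satisfies $\tot x\ge0$ and
$D(x)\le0$. Let $Q^+$ be its part with $x\ge0$. The first and third terms of the
minimum give
\begin{equation}\label{sides}
S(u)\le Xu_2/n,\qquad S(u)\le2Xu_1/m\qquad(u\in Q).
\end{equation}
So $Q$ is a bounded polygon. As $D=0$ at the payoffs $e_1$ and $e_2$, the segment
$[e_1,e_2]$ is one of its sides. If $\tot x\ge0$ and $x_2<0$, only the first term
attains the minimum; if $\tot x\ge0$ and $x_1<0$, only the third does. Thus all
the other vertices lie in $Q^+$, where $\tot x\le X(1+\tot x/n)$. Consequently
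\begin{equation}\label{hull}
Q=\operatorname{conv}(\{e_1,e_2\}\cup Q^+),\qquad
\tot x\le X(1+2X/n)\ \text{ on }Q .
\end{equation}
For a terminal position won by the $j$-th player put $Q=Q^+=\{e_j\}$ and $X=0$.

The function $D$ is the maximum of three affine functions. Let $\Phi$ be any of
them, regarded as a function of the payoff $u$, and let $g_j=-\Phi(e_j)\ge0$.
Since $\Phi(\mu,\nu)=-X$ and the coefficients in $R$ are nonnegative,
\begin{equation}\label{aff}
\mu g_1+\nu g_2=X,\qquad \Phi(u+v\bar e)\le\Phi(u)+Nv\quad(v\ge0).
\end{equation}
In particular $g_1+g_2\ge X$ and $\Phi(b)\le N\sigma$.

\begin{lemma}\label{l.6}
Let $m\ge n$, $1\le n\le n_*$ and $N>N_0$. Consider a step at a fixed moment
$t\le1/N$, followed by a payoff $u'\in(Q')^+$. Let $x$ be the resulting excess.

{\rm(1)} If $t=1/N$, then $D(x)\le0$, and for a volley $D(x)\le-\zeta$, where
$\zeta=K\sigma X/(2n)$.

{\rm(2)} If $J$ is random, $u'$ depends on $J$, and \eqref{ic} holds, then
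$D(\E x)\le0$.
\end{lemma}

\begin{proof}
Call an error {\it negligible\/} if it is at most
$CX\sum_{j\in J}(\delta+n_j/N)n_j^{-2}$. Put
$$
Z_J=X\sum_{j\in J}\frac K{4(n_j+K)^2}.
$$
The $j$-th summand is at least $K/(16n_j^2)$ if $n_j\ge K$, and at least
$1/(16K)$ otherwise. So $K$, $N_0$, $\delta$ can be chosen to make $Z_J$ exceed
the sum of all the negligible errors below.

Suppose the next position is not terminal. Then
$\ell-\ell'=\sum_{j\in J}(\ell_j+O(n_j^{-2}))$ and
$\log(\chi/\chi')\ge\sum_{j\in J}K/(n_j+K)^2$. By the bounds on $\gamma$, up to a
negligible error,
$$
X-X'\ge X\gamma\sum_{j\in J}\ell_j+2Z_J .
$$
The coefficients in $R$ are Lipschitz functions of $\mu$ divided by $n$. An
action of Player~I changes $\mu$ by $O(n/m^2)$, and an action of Player~II
changes it by $O(1/N)$. Since $x'\ge0$ and $\tot{x'}\le2X$, we get
$|R'(x')-R(x')|\le CX\sum_{j\in J}n_j^{-2}$. (For $m=n$ and $J=\{1\}$ this follows
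by symmetry from the case $J=\{2\}$.) Also $\tot{x'}\le X'(1+R'(x'))$ and
$R'(x')\ge0$. Thus $D(x')\le X'-X$ up to a negligible error, and
\begin{equation}\label{budget}
D(x')\le-X\gamma\sum_{j\in J}\ell_j-Z_J<0 .
\end{equation}
If the next position is terminal, then $x'=0$ and $D(x')=-X$, so \eqref{budget}
holds as well. Note also that
\begin{equation}\label{rate}
X\gamma=\chi\Psi(Y)+K\sigma X\ge\max\{2X^2,\ X^2+\chi\sigma/2\}+K\sigma X .
\end{equation}
For a volley the quantity $(1-\chi)\sigma/N\le2K\sigma/(nN)\le X/(nN)$ is
negligible.

(1) Here $z=0$. For a single step $x=x'$, and we use~\eqref{budget}. For a volley
\eqref{x3} gives $D(x)\le\kappa D(x')+\chi\sigma/N$ up to a negligible error. By
\eqref{budget}, \eqref{rate} and \eqref{ell},
$D(x)\le-K\sigma X(\ell_1+\ell_2)\le-\zeta$.

(2) Put $H=X/(\mu n)$ and $D_0(x)=\tot x-X(1+x_2/n)$. Then $D=D_0-H\beta$ on the
nonnegative quadrant. Let
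$$
y=x+(\nu\mathbf 1_{1\in J}-\mu\mathbf 1_{2\in J})zf .
$$
Let $\kappa_J$ be $1+z/N$ for a single step and $\kappa$ for a volley. By
\eqref{x1}--\eqref{x3},
$$
y=\kappa_Jx',\qquad n+x_2=\kappa_J(n+x_2')-z\mathbf 1_{2\in J},
$$
exactly for a single step and up to $O(1/N)$ for a volley. Hence, up to a
negligible error,
\begin{equation}\label{point}
D_0(x)-H\beta(y)\le\kappa_JD(x')+H\mu z\mathbf 1_{2\in J}
+\frac{\chi\sigma}N\mathbf 1_{|J|=2}.
\end{equation}

The inequalities~\eqref{ic} say exactly that $\E[y_j;j\in J]\ge q_j$. By
\eqref{hull} and \eqref{x3}, Lemma~\ref{l.5} applies with $W=X(1+C/n)$,
$\epsilon=C/N$ and $\bar x=\E x$. Put $\Omega=\ell_1p_1+\ell_2p_2$ and
multiply~\eqref{mix} by $H$. We have $H\lambda_j=2X\ell_j$ and $H\mu\nu=X/N$.
By the second inequality in~\eqref{ell}, up to the mean of a negligible error,
$$
H\bigl(q_2+\E\beta(y)-\beta(\bar x)\bigr)\le2X^2\Omega-2X^2p/N .
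$$
Add the mean of~\eqref{point}. As $D_0$ is affine, $\bar x\ge0$ and
$\kappa_J\ge1$, \eqref{budget} gives
$$
D(\bar x)\le-X\gamma\Omega+2X^2\Omega+(\chi\sigma-2X^2)p/N .
$$
Finally $0\le p/N\le\Omega/2$ by~\eqref{ell}, so the right side is nonpositive
by~\eqref{rate}.
\end{proof}

Define
$$
T=T_{mn}=\begin{cases}
\max\{2/N,\ 12\sqrt{X/(mn)}\},&\min\{m,n\}\le n_*,\\
1/n_*,&\min\{m,n\}>n_*.
\end{cases}
$$
Always $T\ge2/N$. In the first range $T$ does not decrease along a play, and
$T\le1/n_*$ when $\min\{m,n\}=n_*$.

\begin{lemma}\label{l.7}
Let $m$, $n$ be as in Lemma~\ref{l.6}. Consider a step with
$1/N\le t\le\min\{T,2/3\}$, followed by a payoff $u'\in Q'$ with $u_1'\ge V'(t)$.
Then the resulting payoff $U$ belongs to $Q$.
\end{lemma}

\begin{proof}
By~\eqref{hull}, $u'$ is a convex combination
$\alpha_0u^++\alpha_1e_1+\alpha_2e_2$ with $u^+\in(Q')^+$. For a single step $U$
is a convex combination of $e_1$, $e_2$ and the payoff of the same step made at
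$1/N$ and followed by $u^+$. So Lemma~\ref{l.6}(1) applies.

For a volley put $w=t/(1-t)\le3t$ and $w_0=1/(N-1)$. Take $\Phi$ as
in~\eqref{aff}. Then
$$
\Phi(U)/(1-t)^2=\phi(w)+\Phi(u'),\qquad\phi(w)=-w(g_1+g_2)+w^2\Phi(b).
$$
We have $\phi(w_0)\le0$, since $X\ge2\sigma$. By Lemma~\ref{l.6}(1),
$\phi(w_0)+\Phi(u^+)\le-\zeta$. Hence
\begin{equation}\label{lv}
\Phi(U)/(1-t)^2\le-\alpha_0\zeta-\alpha_1g_1+(w-w_0)(6tN\sigma-g_1-g_2).
\end{equation}
If $g_1+g_2\ge6tN\sigma$, this is nonpositive.

Otherwise $6tN\sigma>X\ge12\sigma$, so $t>2/N$. Then $t\le12\sqrt{X/(mn)}$ and
$nt\le12\sqrt\delta$. It follows that $\nu g_2\le6nt\sigma\le X/2$, and so
$g_1\ge X/2\ge\zeta$. By Lemma~\ref{l.3}(3),
$\alpha_2\le u_2'\le\sigma+nt\le1/2$. Thus the first two terms in~\eqref{lv} add up
to at most $-\zeta/2$. The last term is at most $18t^2N\sigma\le C\sigma X/n$,
which is less than $\zeta/2$ for large $K$.
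\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.2}]
Take an equilibrium value and the random play of Lemma~\ref{l.4}. Since
$S\le\sigma<1/3$, property~(b) and Lemma~\ref{l.3}(2) show, step by step, that
almost surely all its moments are at most $2/3$. We prove the following for
almost every past, by induction on the current $N$. Here $k=\min\{m,n\}\ge1$.

\smallskip
(i) Almost surely $t\le\max\{s,T\}$.

(ii) If $s>T$, then $S(u)\le\rho_k(s)/4$.

(iii) If $s\le T$ and $k\le n_*$, then $u\in Q$.
\smallskip

First we show that
\begin{equation}\label{quarter}
S(U)\le\rho_k(t)/4\qquad\text{on }\{t>T\}.
\end{equation}
For $m=n=1$ this event is empty. In the other cases, if the next position is
terminal or $t>T'$, then $S(u')\le\rho_{k'}(t)/4$, by~(ii) in the latter case.
Then \eqref{quarter} follows from \eqref{step} and
$\rho_k=t^2+(1-t)^2\rho_{k-1}$. This covers all positions with $k>n_*$. If
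$k\le n_*$ and $t\le T'$, then (iii) and~\eqref{hull} give
$S(U)\le\sigma t^2+4X/N$. By~\eqref{rho} each of the two terms is at most
$\rho_k(t)/8$ for $t>T$. This proves~\eqref{quarter}.

Let $t^*$ be the essential supremum of $t$, and suppose $t^*>\max\{s,T\}$. By~(b),
Lemma~\ref{l.3}(4) and~\eqref{quarter}, $\rho_k(r)/2\le\rho_k(t^*)/4$ for almost
all $r$ slightly less than $t^*$. This is impossible, which proves~(i). If $s>T$,
then $t=s$, and \eqref{quarter} gives~(ii).

For (iii) we may assume $m\ge n$. Suppose first $N\le N_0$. By~(a) and
Lemma~\ref{l.3}(2), both coordinates of the point $u-S(u)\bar e\in[e_1,e_2]$ are at
least $1/(6N)$. By~\eqref{aff}, $\Phi(u)\le N\sigma-X/(6N)\le0$ when $\delta$ is
small.

Now let $N>N_0$. By~(i), $t\le T\le T'$, so $u'\in Q'$; for a terminal position
this holds by definition. On $\{t\ge1/N\}$ we have $U\in Q$ by~(a) and
Lemma~\ref{l.7}. On $\{t<1/N\}$ property~(a) gives $u'\in(Q')^+$, and then
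$\E[U\mid t]\in Q$ by~(c) and Lemma~\ref{l.6}(2). As $Q$ is convex, $u\in Q$.
The induction is complete.

\smallskip
The constants $K$, $N_0$, $\delta$ are now fixed. We have
$\Theta(\sigma/\delta)\le2/\delta$ and
$$
\int_0^\infty\Bigl(\frac1{\Psi(y)}-\frac1{\Psi(y)+K\sigma y}\Bigr)dy
\le\int_0^\infty\frac{K\sigma y\,dy}{(y^2+\sigma/2)^2}=K .
$$
Therefore $\Theta(Y(\ell))\le\ell+C$, and by~\eqref{theta}
$\log n_*\ge\Lambda-C$.

Return to the initial position, with $m\ge n$. If $n\le n_*$, then (iii) and
\eqref{hull} give $NS(u)\le Y+2Y^2\le1$, where $Y=Y(\log n+1)$. Since
$\Theta(Y+2Y^2)\le\Theta(Y)+1$, both assertions follow.

If $n>n_*$, the first assertion follows from $\Theta\le\Lambda$. By~(i), all
moments are at most $1/n_*$ until the smaller resource equals $n_*$. So $u$ is an
average of vectors $v$ of three kinds: $e_1$ or $e_2$; payoffs of volleys at
moments $t\le1/n_*$, conditioned on somebody's success; and mean payoffs from
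positions with $k=n_*$, $s\le1/n_*$. Each of them satisfies $S(v)\le v_2/n_*$.
For the second kind $S(v)/v_2\le\sigma t/(1-t)$. For the third kind use (iii)
and~\eqref{sides} if $s\le T$, and use (ii), (a) and Lemma~\ref{l.3}(4) if $s>T$.
Hence $S(u)\le u_2/n_*\le(\nu+S(u))/n_*$, and
$NS(u)\le n/(n_*-1)\le Cne^{-\Lambda}$.
\end{proof}

\section{Asymptotics of the gain}

\begin{theorem}\label{t.3}
Let the effectiveness functions be equal and let $\sigma>0$. Then the limit
$G_\infty=\lim_{n\to\infty}G_{nn}$ exists and is positive. There are absolute
constants $C$, $\sigma_0>0$ such that for $\sigma\le\sigma_0$ and
$m\ge n\ge Cn_0e^\Lambda$
$$
\frac1{Cn_0}\,\frac nm\exp\Bigl(-\frac{\pi+2}{\sqrt{8\sigma}}\Bigr)\le G_{mn}
\le C\,\frac nm\exp\Bigl(-\frac{\pi+2}{\sqrt{8\sigma}}\Bigr).
$$
Here $n_0=1$ if $A_1/B_1=A_2/B_2$, and $n_0=\lceil\sigma^{-4}\rceil$ otherwise.
\end{theorem}

\begin{proof}
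The inequalities follow from Theorems~\ref{t.1} and~\ref{t.2}. When $b_1$, $b_2$
are increased, an admissible play stays admissible and its gain does not
decrease. So $\liminf G_{nn}>0$ for every $\sigma>0$.

It remains to show that $G_{nn}\ge1/n$ implies $G_{n+1,n+1}\ge G_{nn}$. Let $u$ be
an equilibrium value with $S(u)=G_{nn}$. Then $u\ge\bar e$, and we may assume
$u_2\ge1/2+1/(2n)$. From the resources $(n+1,n+1)$ let Player~I and then
Player~II act alone at the moment $0$, the other player each time planning as in
Lemma~\ref{l.1}. After that let them use an $\varepsilon$-equilibrium situation
with payoff close to $u$. A deviation in these two steps is answered as in
Lemma~\ref{l.1}. Up to $o(1)$ it yields at most $1/2\le u_1$ to Player~I and at
most $(n+1)/(2n+1)\le u_2$ to Player~II. So $u$ is again an equilibrium value.
\end{proof}

\begin{theorem}\label{t.4}
Let the effectiveness functions be equal. Let $\sigma\to0+$, and let $m\ge n$ vary
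so that $\sqrt{\sigma/2}\,\log n\to\vartheta$, where $0<\vartheta<(\pi+2)/4$. Then
$$
\frac{(m+n)\,G_{mn}}{\sqrt{\sigma/2}}\longrightarrow
\begin{cases}
\tan\vartheta,&\vartheta\le\pi/4,\\[2pt]
(1+\pi/2-2\vartheta)^{-1},&\vartheta\ge\pi/4 .
\end{cases}
$$
\end{theorem}

\begin{proof}
By~\eqref{theta} the increasing function $v\mapsto a\Theta(av)$ does not depend on
$\sigma$. The asserted limit $v_0$ is the point where it equals $\vartheta$.
Theorem~\ref{t.2} gives $a\Theta(NG_{mn})\le\vartheta+o(1)$, so
$\limsup NG_{mn}/a\le v_0$. If $0<v<v_0$, then eventually $av\le1$ and
$n\ge Cn_0e^{\Theta(av)}$, because $a\log n_0\to0$. Theorem~\ref{t.1} then gives
$NG_{mn}\ge av$.
\end{proof}

Dividing by $\sigma$, one obtains the corresponding statements for the largest
equilibrium probability of a draw. We have not determined the exact power of
$\sigma$ in Theorem~\ref{t.3} when $A_1/B_1\ne A_2/B_2$, and we make no assertion
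about unequal effectiveness functions.

\end{document}
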